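# No-Arbitrage Identifies the Uncertainty of Any Machine Learning Forecast of Expected Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing confidence intervals for machine learning forecasts of expected returns require an accurate learner of limited complexity. We show that, in a conditional factor model, the absence of near-arbitrage can replace both requirements. It identifies the joint cross-sectional distribution of any forecast and the true expected return. If the factors are Gaussian within unobserved regimes, this holds even when neither the betas nor the factors can be learned. We obtain intervals with asymptotically exact cross-sectional coverage and oracle width for overparameterized and inconsistent learners, without retraining. The minimax length of an honest interval around a perfect forecast is $T^{-1/2}+S/\sqrt N$, where $S$ bounds the norm of the pricing errors. Honest intervals can therefore shrink if and only if $S=o(\sqrt N)$.

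## 1 Introduction

Asset managers increasingly take their expected returns from neural networks and other flexible learners (Gu, Kelly and Xiu, 2020). The best performers are often heavily overparameterized (Kelly, Malamud and Zhou, 2024; Didisheim et al., 2023), and their forecasts need not converge to the truth. An investor who acts on such forecasts needs to know how wrong they are.

Liao, Ma, Neuhierl and Schilling (2025), henceforth LMNS, construct forecast confidence intervals (FCIs) for neural networks in a conditional factor model. They find that factor shocks drive the forecast error, which is of order $T^{-1/2}$. Their theory requires negligible approximation bias and a network of pseudo-dimension $o(\sqrt T)$. The network in their application has more than 4,000 parameters for about 800 months of data, and they leave the overparameterized case open.

A basic obstacle stands in the way. An out-of-sample residual is the sum of a forecast error and noise. In a general regression without smoothness the two cannot be separated, so honest intervals cannot shrink even around a perfect forecast (Barber, 2020).

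This paper shows that asset pricing escapes the obstacle. Without near-arbitrage, an expected return is compensation for factor exposure. An exposure that no learner can find still makes the cross-section of returns spread out when the factor moves. The factor shocks that generate the uncertainty in LMNS thus also allow it to be measured.

Our main result is that the joint cross-sectional distribution of forecasts and true expected returns is identified. The betas may be arbitrary bounded functions of any number of characteristics. The factors may be *hidden*, in the sense that no portfolio available to the researcher loads on them. In that case we require Gaussian factors within finitely many unobserved regimes, and an observed index for idiosyncratic risk. We show that neither condition can be dropped. No rank or genericity condition is used. The key step of the proof reduces Gaussian moments modulo a prime.

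We give two methods for constructing FCIs. The first uses time-series regressions and applies when known portfolios span the factors. It allows non-Gaussian factors and arbitrary heteroskedasticity. The second handles hidden factors. Both have asymptotically exact coverage and oracle width for every learner. We then find the minimax length of honest intervals, and show that the mean squared error of any forecast remains estimable with infinitely many hidden factors. Finally, we revisit the two investment problems of LMNS.

Our guarantees concern the fraction of stocks covered, whereas LMNS cover a given stock or portfolio. Without smoothness, an informative guarantee for a given stock is impossible: changing the beta function at one point changes that stock's expected return but not the law of past data. We prove rates for the root mean squared error, and only consistency for the full distribution. We do not study finite-sample performance.

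### Related Literature

Recent inference methods for learned forecasts require the learner to meet accuracy conditions (LMNS; Barendse and Cheng, 2026; Quaini, 2026). Beney and Filipović (2026) estimate the distribution of noise-free returns when loadings lie in a reproducing kernel Hilbert space. In the complexity regime, Chen, Kelly and Malamud (2025) obtain lower bounds on the error of learners that are linear in the response. Using cross-sectional pricing restrictions, we point-identify the whole error distribution of any learner.

Average coverage goes back to Wahba (1983). Armstrong, Kolesár and Plagborg-Møller (2022) obtain it from moments of the error, given unbiased normal estimates with known standard errors. Lee and Barber (2021) and Johnson et al. (2024) avoid Barber's impossibility result by using repeated responses at the same covariate value. We have one return per value. Our lower bound uses the random-sign construction of that literature.

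The regression step of our first method is the moment estimator of Beran and Hall (1992) for random coefficient models. The link between return dispersion and beta dispersion is also known (Stivers, 2003), and Andersen et al. (2023) study the distribution of betas with high-frequency data. These papers observe the regressors. The hidden-factor problem is closer to tomography with unknown angles (Panaretos, 2009). The congruence we use to solve it is due to Derksen, van den Essen and Zhao (2017, proof of Proposition 4.6), who used it for the Gaussian moments conjecture. To our knowledge its use for identification is new.

## 2 Confidence Intervals for Arbitrary Forecasts

### 2.1 The Model

Excess returns on assets $i\le N$ follow

$$y_{it}=a_{it}+\beta_{it}'f_t+u_{it},\qquad \mu_{it}:=\mathbb E(y_{it}\mid\mathcal F_{t-1})=a_{it}+\beta_{it}'\lambda_t,\tag{2.1}$$

where $f_t\in\mathbb R^K$ and $\lambda_t=\mathbb E(f_t\mid\mathcal F_{t-1})$. Given $\mathcal F_{t-1}$, the idiosyncratic returns $u_{it}$ are independent of $f_t$. The pricing error $a_{it}$, the loading $\beta_{it}$ and the forecast $\hat\mu_{it}$ are bounded and $\mathcal F_{t-1}$-measurable.

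In LMNS these three objects are functions $g_\alpha$, $g_\beta$ and $\hat g$ of characteristics $x_{i,t-1}$. We impose no smoothness on such functions, and $\hat\mu_{it}$ may come from any algorithm. The researcher observes returns for $t\le T$ and forecasts for $t\le T+1$, so the sample is the forecast's out-of-sample record. We let $N,T\to\infty$ at any relative rate.

The economic restriction is the absence of near-arbitrage:

$$\mathbb E\sum_{i=1}^N a_{it}^2\le S^2,\qquad S=o(\sqrt N).\tag{2.2}$$

Arbitrage pricing theory implies that $S$ is bounded (Ross, 1976; Chamberlain and Rothschild, 1983). Condition (2.2) is weaker and allows the Sharpe ratio of factor-hedged portfolios to diverge.

Let $F_t$ be the empirical distribution of $(\hat\mu_{it},\mu_{it})$ across $i$. Our target is $\bar F=T^{-1}\sum_{t\le T}F_t$. Write $W$ for the 1-Wasserstein distance, and $q_F(p)$ for the $p$-quantile of $|\mu-\hat\mu|$ under $F$. An oracle who knew $F$ would use the radius $q_F(1-\alpha)$.

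Statements about next month require it to resemble the record:

$$W(F_{T+1},\bar F)\to^P0.\tag{2.3}$$

This holds, for example, when $\mu_{it}$ and $\hat\mu_{it}$ are fixed functions of characteristics that are i.i.d. across stocks with a time-invariant marginal law.

### 2.2 Why the Forecast Error Is Identified

Take one factor, a constant price of risk and no pricing errors. With bars denoting cross-sectional means,

$$\overline{y_t^2}\approx\overline{\beta^2}\,f_t^2+\overline{u^2}.$$

If $f_t$ is observed, the curvature of this parabola gives $\overline{\beta^2}$, and hence $\overline{\mu^2}=\lambda^2\overline{\beta^2}$. The time average of $\overline{\hat\mu y_t}$ gives $\overline{\hat\mu\mu}$. Together these yield the mean squared error, although no individual beta has been learned. Higher powers work in the same way.

If the betas cannot be learned, however, the researcher may be unable to form any portfolio that mimics the factor. She then sees one histogram of returns per month without knowing which factor realization produced it. Our main theorem says that this is enough.

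Let $z\in[-M,M]^{d_0}$ be an observed index of fixed dimension. Its first coordinate is the forecast. The others describe idiosyncratic risk, such as lagged volatility. A *regime* is a triple $\theta=(\lambda,G,H)$, consisting of

- a price of risk $\lambda\in\mathbb R^K$;
- a compactly supported distribution $G$ of $(z,\beta)$;
- a conditional distribution $H(\cdot\mid z)$ of $u$, with mean zero and a uniformly bounded exponential moment.

Draw $(z,\beta)\sim G$ and then $u\sim H(\cdot\mid z)$. The cross-section at factor value $f$ is

$$\Pi_\theta(f)=\operatorname{Law}(z,\ \beta'f+u).$$

An *economy* $\vartheta=(\pi_r,\theta_r)_{r\le J}$ picks regime $r$ with probability $\pi_r$, draws $f\sim\mathcal N(\lambda_r,I_K)$, and displays only $\Pi_{\theta_r}(f)$. The identity covariance is a normalization, since $G_r$ is unrestricted. Volatilities and prices of risk may all differ across regimes. The joint distribution of forecast and expected return is

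$$F_\vartheta=\sum_r\pi_r\operatorname{Law}_{G_r}(z_1,\ \beta'\lambda_r).$$

**Theorem 1 (Identification).** *Consider two economies $\vartheta$ and $\vartheta'$, each with any finite numbers of factors and regimes. If the random cross-sections they display have the same distribution, then $F_\vartheta=F_{\vartheta'}$.*

*Proof.* See Appendix A.3.1. ∎

The map $f\mapsto\Pi_\theta(f)$ need not be injective, or even finite-to-one. The theorem therefore covers economies in which factor realizations cannot be recovered from any amount of data.

### 2.3 Constructing the Intervals

Both methods estimate $\bar F$ by matching moments. For sequences $\eta,\eta'$ let

$$\rho(\eta,\eta')=\sum_{l\ge1}2^{-l}\min\{1,|\eta_l-\eta_l'|\}.$$

Countable families are enumerated in any fixed order. Minimizers are taken over a countable dense set, to within $1/T$.

#### 2.3.1 Method I: Spanned Factors

Suppose the returns $\hat f_t$ on $K$ diversified portfolios approximate the factors up to rotation. The factors are i.i.d. with an unknown distribution, and heteroskedasticity is unrestricted (Assumption 2).

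**Step 1.** For $j,k\ge0$, compute $m_t^{jk}=N^{-1}\sum_i\hat\mu_{it}^{\,j}y_{it}^k$.

**Step 2.** Regress $m_t^{jk}$ over time on all monomials in $\hat f_t$ of degree at most $k$. Evaluate the fitted terms of degree exactly $k$ at $\hat\lambda=T^{-1}\sum_t\hat f_t$. Call the result $\hat\nu_{jk}$.

**Step 3.** Let $\hat F$ be the distribution on $[-M,M]^2$ whose moments are $\rho$-closest to $(\hat\nu_{jk})$.

#### 2.3.2 Method II: Hidden Factors

Now suppose the data come from the regimes of Section 2.2, which may follow any predictable process (Assumption 3). Only upper bounds on the numbers of factors and regimes are needed.

**Step 1.** Compute the sequence $m_t$ of all moments $N^{-1}\sum_iz_{it}^{\,j}y_{it}^k$, where $j$ is a multi-index.

**Step 2.** For every monomial $h$ in finitely many coordinates of $m_t$, compute $\hat\eta_h=T^{-1}\sum_th(m_t)$.

**Step 3.** Let $\eta_h(\vartheta)$ be the corresponding expectation in economy $\vartheta$. Minimize $\rho(\hat\eta,\eta(\vartheta))$ over the set $\Theta$ of Assumption 3, and put $\hat F=F_{\hat\vartheta}$.

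We make no claim that Step 3 is computationally efficient.

With either method, the FCI for a slack $\tau\ge0$ is

$$[\hat\mu_{it}-\hat q,\ \hat\mu_{it}+\hat q],\qquad \hat q=q_{\hat F}(1-\alpha+\tau)+\tau.\tag{2.4}$$

**Theorem 2 (Exact intervals for any learner).** *Suppose Assumption 1 holds, together with Assumption 2 for Method I or Assumption 3 for Method II. Then*

$$W(\hat F,\bar F)\to^P0.$$

*Let $F=\bar F$, or let $F=F_{T+1}$ if (2.3) holds.*

*(i) For each fixed $\tau\in(0,\alpha/2)$, with probability tending to one,*

$$F(|\mu-\hat\mu|\le\hat q)\ge1-\alpha\qquad\text{and}\qquad\hat q\le q_F(1-\alpha+2\tau)+2\tau.$$

*(ii) Suppose the law of $|\mu-\hat\mu|$ under $F$ converges weakly in probability to a continuous law. Then, with $\tau=0$,*

$$F(|\mu-\hat\mu|\le\hat q)\to^P1-\alpha.$$

*Proof.* See Appendix A.3.2. ∎

The limits hold along every sequence of data generating processes that satisfies the assumptions with fixed constants. They are therefore uniform over beta functions, numbers of characteristics and learners. Part (ii) describes the complexity regime, in which errors do not vanish. There, any interval around $\hat\mu_{it}$ of length $O(T^{-1/2})$ has limiting coverage zero.

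### 2.4 The Optimal Length

We next ask how fast an honest interval can shrink when the forecast is good. Consider the characteristic-based model with spanned latent factors and independent stocks (Assumption 4). Characteristics may be arbitrarily persistent. Define

$$\mathcal R^2=\mathbb E(\mu_{it}-\hat\mu_{it})^2,\qquad\hat{\mathcal R}^2=(\hat\nu_{02}-2\hat\nu_{11}+\hat\nu_{20})_+,\qquad\varepsilon_{NT}=\frac1{\sqrt T}+\frac S{\sqrt N}.$$

An interval is *honest* if it contains $\mu_{1,T+1}$ with probability at least $1-\alpha$ throughout this class. The probability includes the draw of the stock's characteristics.

**Theorem 3 (Minimax length).** *Suppose Assumption 4 holds, with $1\le S\le\sqrt N$ and $\alpha<1/2$.*

*(i) Uniformly over the class, $\hat{\mathcal R}-\mathcal R=O_P(\varepsilon_{NT})$. For a constant $C=C(\alpha,K,M)$ and large $N,T$, the interval*

$$\hat\mu_{1,T+1}\pm\sqrt{2/\alpha}\,(\hat{\mathcal R}+C\varepsilon_{NT})$$

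*is honest and has length $O_P(\mathcal R+\varepsilon_{NT})$.*

*(ii) The class contains a process with $\mathcal R=0$ under which every honest interval has expected length at least $c_\alpha\varepsilon_{NT}$, where $c_\alpha>0$. This holds even if the factors are observed.*

*Proof.* See Appendix A.3.3. ∎

So $S=o(\sqrt N)$ is necessary and sufficient for honest intervals to shrink around a consistent forecast. When $\mathcal R=O(T^{-1/2})$, the LMNS length $T^{-1/2}$ can be guaranteed without smoothness or complexity conditions exactly when $S^2=O(N/T)$.

### 2.5 Infinitely Many Factors and the Limits of Identification

The complexity literature emphasizes economies with very many factors. The mean squared error is estimable there too. Assumption 5 allows infinitely many hidden Gaussian factors and unrestricted cross-sectional heteroskedasticity.

**Theorem 4.** *Under Assumptions 1 and 5 there is an estimator $\tilde{\mathcal R}\ge0$, computed from returns and forecasts, such that*

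$$\tilde{\mathcal R}^2-\int(\mu-\hat\mu)^2\,d\bar F\to^P0.$$

*For each $\tau>0$, with probability tending to one, the radius $(\tilde{\mathcal R}+\tau)/\sqrt\alpha$ has coverage at least $1-\alpha$ under $\bar F$. The same holds under $F_{T+1}$ given (2.3).*

*Proof.* See Appendix A.3.4. ∎

The next result shows why Theorem 1 restricts the factors and the idiosyncratic risk.

**Proposition 5.** *In each of the following cases, two single-regime economies without pricing errors generate identically distributed panels for all $N$ and $T$, yet differ as stated.*

*(a) If the hidden factor may be skew-normal, their mean squared forecast errors can differ.*

*(b) If there are seven hidden Gaussian factors and $u_{it}$ is normal with an unobserved stock-specific variance, the third moments of their forecast errors can differ.*

*Proof.* See Appendix A.3.5. ∎

The economies in (b) satisfy the assumptions of Theorem 4. That theorem therefore cannot be extended from the second moment to the third.

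## 3 Applications

In this section the conditions of Theorem 2 and (2.3) hold. We write $\mu$ and $\hat\mu$ for the vectors in month $T+1$.

### 3.1 Uncertainty-Averse Portfolios

Garlappi, Uppal and Wang (2007) evaluate a portfolio at the worst expected return in a confidence set. LMNS show that a box-shaped set leads to a Lasso penalty. Knowing the error distribution leads to a different penalty. Define

$$\hat q_j=N\int_{1-j/N}^{1-(j-1)/N}q_{\hat F}(p)\,dp,$$

and let $|\omega|_{(1)}\ge\dots\ge|\omega|_{(N)}$ be the ordered absolute portfolio weights.

**Corollary 6.** *Simultaneously for all $\omega\in\mathbb R^N$,*

$$|\omega'(\mu-\hat\mu)|\le\sum_j\hat q_j|\omega|_{(j)}+o_P(1)\,N\|\omega\|_\infty.$$

*If the investor maximizes worst-case mean-variance utility over errors that are signed permutations of $(\hat q_j)$, she solves*

$$\min_\omega\ \frac\gamma2\omega'\Sigma\omega-\omega'\hat\mu+\sum_j\hat q_j|\omega|_{(j)},$$

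*where $\gamma$ is risk aversion and $\Sigma$ is the return covariance.*

*Proof.* Let $e_1\ge\dots\ge e_N$ be the ordered absolute errors. The rearrangement inequality gives $|\omega'(\mu-\hat\mu)|\le\sum_je_j|\omega|_{(j)}$. Also,

$$N^{-1}\sum_j|e_j-\hat q_j|\le\int_0^1|q_{F_{T+1}}-q_{\hat F}|\le\sqrt2\,W(F_{T+1},\hat F)=o_P(1).$$

The second claim is the equality case of the rearrangement inequality. ∎

The penalty is the sorted $\ell_1$ norm of Bogdan et al. (2015), applied to portfolios by Kremer et al. (2020). Here its weights are the estimated error quantiles. The bound protects every diversified portfolio, including one chosen after seeing the data.

### 3.2 Selecting Stocks with Positive Expected Returns

A long-only manager buys the stocks with $\hat\mu_i>c$. Let $n(c)$ be the observed fraction of stocks she buys.

**Corollary 7.** *Fix $\tau>0$. With probability tending to one, every $c$ satisfying*

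$$\hat F(\hat\mu>c-\tau,\ \mu\le\tau)+\tau\le\alpha\,n(c)$$

*selects a portfolio in which at most a fraction $\alpha$ of the stocks have $\mu_i\le0$.*

*Proof.* When $W(\hat F,F_{T+1})\le\tau^2$, an optimal coupling moves at most mass $\tau$ farther than $\tau$. The left side then bounds $F_{T+1}(\hat\mu>c,\ \mu\le0)$ for all $c$. ∎

Theorems 2 and 4 also give consistent estimates of $\sum\mu_{it}^2/\sum y_{it}^2$, provided the average squared return stays away from zero. This is the $R^2$ of an investor who knows true expected returns.

## 4 Conclusion

In a factor model without near-arbitrage, the errors of a forecast can be measured even when expected returns cannot be learned. Their distribution is identified from repeated cross-sections, and it yields exact intervals for learners of any complexity. How short an honest interval can be depends on the forecast's error, the length of its record and the amount of mispricing. Rates for the full distribution and efficient algorithms for hidden factors remain open.

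## A Technical Appendix

### A.1 Intuition

Theorem 1 needs two cross-sections from each regime. At $f=\lambda$, returns equal expected returns plus noise. At $f=0$, they are noise alone. Deconvolution then gives the distribution of expected returns.

The difficulty is that the observed cross-sections carry no labels. Their moments are polynomials in the Gaussian vector $f-\lambda$, and we need the constant terms of these polynomials. Lemma 1 recovers constant terms from the polynomials' joint distribution. Reweighting months by their dispersion then moves the factor mean from $\lambda$ toward zero along a rational curve. This supplies the second cross-section and pairs it with the first within each regime.

### A.2 Assumptions

The constants $K$, $J$, $d_0$ and $M$ are fixed and known, and $M$ is sufficiently large. Everything else may change with $T$. The variables $f_t$ and $u_{it}$ are $\mathcal F_t$-measurable.

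**Assumption 1.** Conditions (2.1) and (2.2) hold, and $|\hat\mu_{it}|$, $|\mu_{it}|$, $\|\beta_{it}\|$ and $\|\lambda_t\|$ are at most $M$. Given $\mathcal F_{t-1}$, the vector $(u_{it})_i$ has mean zero, is independent of $f_t$, and satisfies $\mathbb E(e^{|u_{it}|/M}\mid\mathcal F_{t-1})\le M$.

**Assumption 2 (Spanned factors).** The factor $f_t$ is independent of $\mathcal F_{t-1}$. Its law does not depend on $t$, satisfies $\mathbb Ee^{\|f_t\|/M}\le M$, and dominates $M^{-1}$ times Lebesgue measure on some ball of radius $1/M$. The observed proxies satisfy $\max_t\mathbb E\|\hat f_t-f_t\|^k\to0$ for every $k$.

If the proxies approximate $Af_t$ for an invertible $A$, replace $(f_t,\beta_{it})$ by $(Af_t,A'^{-1}\beta_{it})$.

**Assumption 3 (Hidden factors).** Let $\Theta$ be the set of economies with $J$ regimes in which $\|\lambda\|\le M$, $\|\beta\|\le M$, and

$$\int e^{|u|/M}H(du\mid z)\le M,\qquad W\big(H(\cdot\mid z),H(\cdot\mid z')\big)\le M\|z-z'\|.$$

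There are such regimes $\theta_1,\dots,\theta_J$, which may be $\mathcal F_0$-measurable, and $\mathcal F_{t-1}$-measurable $r_t$ and $z_{it}$, such that:

(i) given $\mathcal F_{t-1}$, $f_t\sim\mathcal N(\lambda_{r_t},I_K)$ and the $u_{it}$ are independent with laws $H_{r_t}(\cdot\mid z_{it})$;

(ii) the empirical law $G_t^N$ of $(z_{it},\beta_{it})_i$ satisfies $T^{-1}\sum_t\mathbb E\,W(G_t^N,G_{r_t})\to0$.

Condition (ii) is a law of large numbers in dimension $d_0+K$. The number of characteristics plays no role in it.

**Assumption 4 (Independent stocks).** Assumption 1 holds, except that $S$ may be any number in $[1,\sqrt N]$. In addition:

(i) $(a_{it},\beta_{it},\hat\mu_{it})=(g_\alpha,g_\beta,\hat g)(x_{i,t-1})$ for nonrandom measurable functions.

(ii) The histories $(x_{i0},\dots,x_{iT})$ are i.i.d. across $i$, and the law of $x_{it}$ does not depend on $t$.

(iii) Given the array $X$ of characteristics, all $f_t$ and $u_{it}$ are independent. The law of $u_{it}$ is a fixed function of $x_{i,t-1}$, and $f_t$ has a fixed law as in Assumption 2.

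(iv) $\hat f_t=N^{-1}\sum_i\phi(x_{i,t-1})y_{it}$ for a known $\phi$ with $\|\phi\|\le M$, and the factors are rotated so that $\mathbb E\,\phi g_\beta'=I_K$.

**Assumption 5 (Infinitely many factors).** The vectors $\beta_{it}$ and $\lambda_t=\lambda$ lie in $\ell^2$. Given $\mathcal F_{t-1}$, the coordinates of $f_t-\lambda$ are i.i.d. standard normal and the $u_{it}$ are independent. Put

$$B_t=N^{-1}\sum_i\beta_{it}\beta_{it}',\qquad v_t=N^{-1}\sum_i\operatorname{Var}(y_{it}\mid\mathcal F_{t-1}).$$

There are nonrandom $\bar v$ and $B\succeq0$, with $\operatorname{tr}B\le M^2$, such that $T^{-1}\sum_t\mathbb E(\|B_t-B\|_{\rm HS}+|v_t-\bar v|)\to0$.

### A.3 Proofs

#### A.3.1 Proof of Theorem 1

Let $\xi\sim\mathcal N(0,I_K)$. A *test polynomial* is a real polynomial in finitely many coordinates of $\mathbb R^{\mathbb N}$.

**Lemma 1.** *Let $P_1,\dots,P_L:\mathbb R^K\to\mathbb R^{\mathbb N}$ have polynomial coordinates, and let $c_1,\dots,c_L\in\mathbb R$. If $\sum_rc_r\,\mathbb E\,h(P_r(\xi))=0$ for every test polynomial $h$, then $\sum_rc_r\delta_{P_r(0)}=0$.*

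*Proof.* Fix $x\in\{P_r(0)\}$ and let $c=\sum_{r:P_r(0)=x}c_r$. Suppose $c\ne0$. Choose a test polynomial $h$ that equals one at $x$ and zero at the other points $P_r(0)$. Write

$$g_r(\xi):=h(P_r(\xi))=\sum_nb_{rn}\xi^n,$$

where $n$ runs over multi-indices. Then $b_{r0}\in\{0,1\}$ and $\sum_rc_rb_{r0}=c$.

Let $A\subset\mathbb R$ be the ring generated by $1/2$, $1/c$, the $c_r$ and the $b_{rn}$. Let $\mathfrak m$ be a maximal ideal of $A$. A field that is finitely generated as a ring is finite (Atiyah and Macdonald, 1969, Chapter 7, Exercise 6). Hence $\mathfrak m$ contains a prime number $p$, which is odd because $2$ is a unit.

The multinomial theorem gives

$$g_r^p-\sum_nb_{rn}^p\xi^{pn}\in pA[\xi].$$

All moments of $\xi$ are integers. For $n\ne0$, the moment $\mathbb E\xi^{pn}$ vanishes unless every $n_j$ is even. In that case it equals $\prod_j(pn_j-1)!!$ with some $n_j\ge2$, so it is divisible by $p$.

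Therefore $\mathbb Eg_r^p-b_{r0}\in pA$. The hypothesis applied to $h^p$ gives $\sum_rc_r\mathbb Eg_r^p=0$, so $c\in pA\subset\mathfrak m$. This is impossible, because $c$ is a unit. ∎

For regime $r$, let $P_r(f)$ be the sequence of all moments $\mathbb E[z^j(\beta'f+u)^k]$ of $\Pi_{\theta_r}(f)$. Each is a polynomial in $f$, and

$$\eta_h(\vartheta)=\sum_r\pi_r\,\mathbb E\,h(P_r(\lambda_r+\xi)).$$

We prove the stronger statement

$$\eta(\vartheta)=\eta(\vartheta')\ \Longrightarrow\ F_\vartheta=F_{\vartheta'}.\tag{A.1}$$

Pad with zero loadings so that both economies have the same $K$. List all their regimes together, with weights $c_r=\pi_r$ for the first economy and $c_r=-\pi'_r$ for the second. The hypothesis says that $\sum_rc_r\mathbb E\,h(P_r(\lambda_r+\xi))=0$ for all test polynomials $h$.

*Step 1: reweighting.* One coordinate of $P_r(f)$ is the second moment of returns,

$$Q_r(f)=f'B_rf+\sigma_r^2,\qquad B_r=\mathbb E\beta\beta',\quad\sigma_r^2=\mathbb Eu^2.$$

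Let $s_0=\min_r(1+\|B_r\|)^{-1}$. For $0\le s<s_0$, the function $|h(P_r)|e^{sQ_r/2}$ is integrable under $\mathcal N(\lambda_r,I_K)$. We may thus expand the exponential and apply the hypothesis term by term:

$$\sum_rc_r\,\mathbb E\big[h(P_r(\lambda_r+\xi))\,e^{-sQ_r(\lambda_r+\xi)/2}\big]=0.$$

Put $w_r(s)=\mathbb Ee^{-sQ_r(\lambda_r+\xi)/2}$ and $\lambda_r(s)=(I+sB_r)^{-1}\lambda_r$. Completing the square gives

$$\sum_rc_rw_r(s)\,\mathbb E\,h\Big(P_r\big(\lambda_r(s)+(I+sB_r)^{-1/2}\xi\big)\Big)=0.$$

With $\gamma_r(s):=P_r(\lambda_r(s))$, Lemma 1 yields

$$\sum_rc_rw_r(s)\,\delta_{\gamma_r(s)}=0,\qquad0\le s<s_0.\tag{A.2}$$

*Step 2: matching regimes.* Each coordinate of $\gamma_r$ is a rational function of $s\in[0,\infty)$. Two such curves either coincide or meet at finitely many values of $s$. For each curve $\gamma$ in the list, (A.2) therefore gives $\sum_{r:\gamma_r=\gamma}c_rw_r(s)=0$ for all but finitely many $s<s_0$. Letting $s\downarrow0$,

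$$\sum_{r:\gamma_r=\gamma}c_r=0.\tag{A.3}$$

*Step 3: deconvolution.* Write $\mu=\beta'\lambda_r$. The point $\gamma_r(0)$ lists the moments of $(z,\mu+u)$. As $s\to\infty$, $\lambda_r(s)$ tends to a vector in $\ker B_r$, to which $\beta$ is almost surely orthogonal. So $\lim_{s\to\infty}\gamma_r(s)$ lists the moments of $(z,u)$. Both laws have exponential moments and are determined by these lists.

Given $z$, the variables $\mu$ and $u$ are independent. Hence

$$\mathbb E[(\mu+u)^k\mid z]=\sum_{l=0}^k\binom kl\,\mathbb E[\mu^l\mid z]\;\mathbb E[u^{k-l}\mid z].$$

This determines every $\mathbb E[\mu^k\mid z]$ recursively, and thus the law of the bounded vector $(z,\mu)$.

Regimes with the same curve therefore have the same law of $(z_1,\mu)$. By (A.3), $F_\vartheta-F_{\vartheta'}=0$. ∎

#### A.3.2 Proof of Theorem 2

**Lemma 2.** *Let $\Theta$ be a compact metric space. Let $\eta:\Theta\to(\mathbb R^{\mathbb N},\rho)$ and a map $\chi$ from $\Theta$ to a metric space be continuous, with $\chi(\vartheta)=\chi(\vartheta')$ whenever $\eta(\vartheta)=\eta(\vartheta')$. Suppose $\hat\eta_l-\eta_l(\vartheta_T)\to^P0$ for each $l$, where $\vartheta_T$ may be random. If $\hat\vartheta$ minimizes $\rho(\hat\eta,\eta(\cdot))$ to within $1/T$, the distance between $\chi(\hat\vartheta)$ and $\chi(\vartheta_T)$ tends to zero in probability.*

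*Proof.* We have $\rho(\eta(\hat\vartheta),\eta(\vartheta_T))\le2\rho(\hat\eta,\eta(\vartheta_T))+1/T\to^P0$. For any $\epsilon>0$, the pairs $(\vartheta,\vartheta')$ whose $\chi$-values are at least $\epsilon$ apart form a compact set. On that set $\rho(\eta(\vartheta),\eta(\vartheta'))$ is continuous and positive, hence bounded away from zero. ∎

*Method I.* Fix $j,k$, and let $p(f)$ list the monomials of degree at most $k$. Since $(u_{it})_i$ and $f_t$ are conditionally independent,

$$\mathbb E(m_t^{jk}\mid\mathcal F_{t-1},f_t)=\frac1N\sum_i\hat\mu_{it}^{\,j}\sum_{l=0}^k\binom kl(\beta_{it}'f_t)^l\,\mathbb E[(a_{it}+u_{it})^{k-l}\mid\mathcal F_{t-1}]=:c_t'p(f_t).$$

The vector $c_t$ is bounded and $\mathcal F_{t-1}$-measurable. The degree-$k$ part of $c_t'p(f)$ is $N^{-1}\sum_i\hat\mu_{it}^{\,j}(\beta_{it}'f)^k$.

Let $\Gamma=\mathbb E\,p(f_t)p(f_t)'$. The exponential moment confines the ball of Assumption 2 to a fixed compact set. No nonzero polynomial vanishes on a ball, so the smallest eigenvalue of $\Gamma$ is bounded away from zero.

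The terms $p(f_t)m_t^{jk}-\Gamma c_t$ and $p(f_t)p(f_t)'-\Gamma$ are martingale differences with bounded variances. Their time averages are therefore $o_P(1)$. By Hölder's inequality, this remains true when $\hat f_t$ replaces $f_t$. The regression coefficient is thus $T^{-1}\sum_tc_t+o_P(1)$.

Since $\hat\lambda=\lambda+o_P(1)$, we get

$$\hat\nu_{jk}=\frac1{NT}\sum_{i,t}\hat\mu_{it}^{\,j}(\mu_{it}-a_{it})^k+o_P(1)=\int\hat\mu^j\mu^k\,d\bar F+o_P(1),$$

where the last step uses (2.2). Now apply Lemma 2 to the distributions on $[-M,M]^2$, which form a $W$-compact set and are determined by their moments.

*Method II.* Metrize $\Theta$ by the Euclidean distance for $(\pi,\lambda)$, by $W$ for $G$, and by $\sup_zW$ for $H$. The mean-zero laws with $\int e^{|u|/M}\le M$ form a $W$-compact set on which every moment is continuous. By the Arzelà–Ascoli theorem, $\Theta$ is compact.

For each $l$, the functions $z\mapsto\int u^lH(du\mid z)$ are uniformly bounded and equicontinuous, and depend continuously on $H$ in the supremum norm. The coefficients of $P_r$ are $G_r$-integrals of these functions times monomials in $(z,\beta)$. Hence $\eta$ is continuous on $\Theta$. The map $\vartheta\mapsto F_\vartheta$ is clearly continuous as well.

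We pass from a fixed coordinate of $m_t$ to the same coordinate of $P_{r_t}(f_t)$ in three steps.

1. Deleting $a_{it}$ from the returns costs $O(S/\sqrt N)$ in $L^2$.
2. Taking the expectation given $(\mathcal F_{t-1},f_t)$ costs $O(N^{-1/2})$ in $L^2$, by conditional independence.
3. Replacing $G_t^N$ by $G_{r_t}$ costs $o(1)$ in $L^2$ on average over $t$, by equicontinuity and Assumption 3(ii).

All these variables have bounded moments of every order. Hölder's inequality gives

$$\hat\eta_h=T^{-1}\sum_th(P_{r_t}(f_t))+o_P(1).$$

Let $\vartheta_T$ have the true regimes, with $\pi_r$ equal to their sample frequencies. The last average differs from $\eta_h(\vartheta_T)$ by an average of martingale differences with bounded variance. Lemma 2 and (A.1) give $W(\hat F,F_{\vartheta_T})\to^P0$. Finally,

$$W(F_{\vartheta_T},\bar F)\le\frac MT\sum_tW(G_t^N,G_{r_t})+\frac1{NT}\sum_{i,t}|a_{it}|\to^P0.$$

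*Coverage.* If $W(\hat F,F)\le\tau^2/2$, the absolute errors under $\hat F$ and $F$ can be coupled so that they differ by more than $\tau$ with probability at most $\tau$. Their distribution functions $\hat\Phi$ and $\Phi$ then satisfy

$$\Phi(x+\tau)\ge\hat\Phi(x)-\tau,\qquad\hat\Phi(x+\tau)\ge\Phi(x)-\tau.$$

These two inequalities give the two claims in (i).

In (ii), Pólya's theorem shows that $\hat\Phi$ and $\Phi$ converge uniformly in probability to the same continuous function. Since $\hat\Phi(\hat q-)\le1-\alpha\le\hat\Phi(\hat q)$, we obtain $\Phi(\hat q)\to^P1-\alpha$. ∎

#### A.3.3 Proof of Theorem 3

*(i)* Let $\langle\cdot,\cdot\rangle_{NT}$ and $\|\cdot\|_{NT}$ be the empirical inner product and norm over $(i,t)$. Put $V_t=(\hat f_t,m_t^{11},m_t^{02})$ and

$$\bar V(f)=T^{-1}\sum_t\mathbb E(V_t\mid X,f_t=f),\qquad\zeta_t=V_t-\bar V(f_t).$$

Independence across stocks gives $\mathbb E\|\zeta_t\|^k=O(N^{-k/2})$ for every $k$. Given $X$, the pairs $(f_t,\zeta_t)$ are independent over $t$. Because the $f_t$ share one law, $\sum_t\mathbb E[h(f_t)\zeta_t\mid X]=0$ for every monomial $h$. It follows that

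$$T^{-1}\sum_th(f_t)\zeta_t=O_P((NT)^{-1/2}).\tag{A.4}$$

The first block of $\bar V(f)$ is $\bar Af+\bar c$, where $\bar A=I+O_P(N^{-1/2})$ and $\|\bar c\|\le M\|a\|_{NT}$. The other two blocks are polynomials with leading parts $\langle\hat\mu,\beta'f\rangle_{NT}$ and $\|\beta'f\|_{NT}^2$.

Work on the event $\|\bar A-I\|\le1/2$. Let $\bar P$ be either polynomial, and let $m_t$ and $p$ be the corresponding moment and regressors. Define

$$\tilde P(x)=\bar P(\bar A^{-1}(x-\bar c)),\qquad e_t=m_t-\tilde P(\hat f_t).$$

Then $p(\hat f_t)e_t$ is a polynomial in $(f_t,\zeta_t)$ that vanishes at $\zeta_t=0$. Its coefficients are bounded, $X$-measurable and independent of $t$. Apply (A.4) to the terms linear in $\zeta_t$ and the moment bound to the others. This gives

$$T^{-1}\sum_tp(\hat f_t)e_t=O_P(\Delta),\qquad\Delta:=(NT)^{-1/2}+N^{-1}.$$

The sample Gram matrix has an $O_P(1)$ inverse, by the argument for Method I applied to $\bar Af_t+\bar c$. The fitted polynomial therefore equals $\tilde P$ up to $O_P(\Delta)$ in its coefficients. With $\tilde\lambda=\bar A^{-1}\hat\lambda$, we obtain

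$$\hat{\mathcal R}^2=\|\beta'\tilde\lambda-\hat\mu\|_{NT}^2+O_P(\Delta).$$

Now $\sqrt\Delta=O(\varepsilon_{NT})$, $\|a\|_{NT}=O_P(S/\sqrt N)$ and $\tilde\lambda-\lambda=O_P(\varepsilon_{NT})$. The triangle inequality gives $\hat{\mathcal R}=\|\mu-\hat\mu\|_{NT}+O_P(\varepsilon_{NT})$.

Next, $\|\mu-\hat\mu\|_{NT}^2$ is an average of $N$ i.i.d. variables in $[0,4M^2]$ with mean $\mathcal R^2$. Its variance is at most $4M^2\mathcal R^2/N$. Hence $\|\mu-\hat\mu\|_{NT}-\mathcal R=O_P(N^{-1/2})$.

All constants depend only on $K$ and $M$. Choose $C$ so that $P(\hat{\mathcal R}+C\varepsilon_{NT}<\mathcal R)\le\alpha/2$ for large $N,T$. By Markov's inequality, $|\mu_{1,T+1}-\hat\mu_{1,T+1}|$ exceeds $\sqrt{2/\alpha}\,\mathcal R$ with probability at most $\alpha/2$. Honesty follows.

*(ii)* Let $b=S/\sqrt N$. Under $P_0$, take $K=1$, $\phi=g_\beta=1$, $g_\alpha=\hat g=0$ and $f_t\sim\mathcal N(0,1)$. The characteristics are i.i.d. uniform on $[0,1]$. Let $u_{it}=e_{it}+b\,s_{it}$, with independent standard normal $e_{it}$ and fair signs $s_{it}$. Then $\mathcal R=0$. Let $I$ be an honest interval.

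First shift the factor mean to $\delta=(1-2\alpha)/\sqrt T$. By Pinsker's inequality, the law of the data moves by at most $(1-2\alpha)/2$ in total variation. Hence $P_0(\{0,\delta\}\subset I)\ge(1-2\alpha)/2$, and

$$\mathbb E_0|I|\ge\frac{(1-2\alpha)^2}{2\sqrt T}.$$

Next split $[0,1]$ into $m$ equal cells and give each an independent fair sign. Let $g_\alpha$ be $b$ times the sign of the cell, and let $u_{it}=e_{it}$. Every such process is in the class.

Average over the signs. As $m\to\infty$, all observed characteristics fall in distinct cells with probability tending to one. The joint law of the data and $\mu_{1,T+1}$ then converges in total variation to that of data from $P_0$ and an independent fair draw from $\{-b,b\}$.

Honesty gives $P_0(b\in I)+P_0(-b\in I)\ge2(1-\alpha)$. Therefore $\mathbb E_0|I|\ge2b(1-2\alpha)$. Averaging the two lower bounds proves the claim. ∎

#### A.3.4 Proof of Theorem 4

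As in the first two approximation steps for Method II,

$$m_t^{02}=f_t'B_tf_t-\operatorname{tr}B_t+v_t+o(1)\quad\text{in }L^2.$$

For symmetric trace-class $D$, the variable $f_t'Df_t-\operatorname{tr}D$ has $L^2$ norm $O(\|D\|_{\rm HS})$. Apply this conditionally with $D=B_t-B$. On average over $t$,

$$m_t^{02}=f_t'Bf_t+(\bar v-\operatorname{tr}B)+o(1)\quad\text{in }L^2,$$

and all moments are bounded.

Let $\gamma_1\ge\gamma_2\ge\dots$ be the eigenvalues of $B$, and $\ell_k$ the squared coordinates of $\lambda$ along its eigenvectors. The cumulant formula for the noncentral chi-square law shows that, for $j\ge2$, the $j$th sample cumulant of $(m_t^{02})_t$ equals $2^{j-1}(j-1)!\,\kappa_j+o_P(1)$, where

$$\kappa_j=\sum_k\gamma_k^j(1+j\ell_k).$$

Consider the nonnegative sequences $(\gamma,\ell)$ with $\gamma$ nonincreasing and both sums at most $M^2$. They form a compact set in the product topology. On it $\gamma_k\le M^2/k$, so the series for $\kappa_j$ and for $\lambda'B\lambda=\sum_k\gamma_k\ell_k$ converge uniformly. Both are therefore continuous.

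The $\kappa_j$ determine $\lambda'B\lambda$. Indeed, $\sum_{j\ge2}\kappa_jw^j$ extends to the meromorphic function

$$\sum_k\left[\frac{\gamma_k^2w^2}{1-\gamma_kw}+\ell_k\,\frac{\gamma_k^2w^2(2-\gamma_kw)}{(1-\gamma_kw)^2}\right].$$

For each $\gamma>0$, multiplying by $(1-\gamma w)^2$ and letting $w\to1/\gamma$ returns $\sum_{k:\gamma_k=\gamma}\ell_k$.

Lemma 2 now gives an estimator $\hat L=\lambda'B\lambda+o_P(1)$. By (2.2) and Assumption 5, $\hat L=\|\mu\|_{NT}^2+o_P(1)$. Also, $\langle\hat\mu,y-\mu\rangle_{NT}$ is an average of $T$ martingale differences with bounded variance. Hence

$$\tilde{\mathcal R}^2=\big(\hat L-2\langle\hat\mu,y\rangle_{NT}+\|\hat\mu\|_{NT}^2\big)_+$$

is consistent. The coverage claims follow from Markov's inequality and (2.3). ∎

#### A.3.5 Proof of Proposition 5

Set $z=\hat\mu=0$, and draw loadings and variances independently across $(i,t)$. Returns in each month are then i.i.d. given that month's cross-section. So it suffices to match the law of the random cross-section.

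*(a)* Let $\beta$ be a fair sign and $u\sim\mathcal N(0,1)$. The cross-section depends on $f$ only through $|f|$. The standard normal law and the skew-normal law with shape parameter one give the same law of $|f|$. Their means are $0$ and $1/\sqrt\pi$, so the mean squared errors are $0$ and $1/\pi$.

*(b)* Write $f=(h,X,Y)\in\mathbb R\times\mathbb R^3\times\mathbb R^3$, with $h\sim\mathcal N(1,1)$. Given $h$, let

$$X\sim\mathcal N\big((1,h,0)/3,\ I/3\big),\qquad Y\sim\mathcal N\big((2,0,h),\ I\big)$$

be independent. Then $f$ is a nondegenerate Gaussian vector, which a linear change of factors standardizes. Define

$$\Psi=\Psi_3+\Psi_1,\qquad\Psi_3(f)=hX'Y,\qquad\Psi_1(f)=X_2-Y_3.$$

At $\lambda=\mathbb Ef$ we have $\Psi_3(\lambda)=2/3$.

Fix $h$, and let $D=(3+s)(1+s)-w^2h^2$. For $(s,w)$ near zero, Gaussian integration shows that $\mathbb E[e^{-s(\|X\|^2+\|Y\|^2)/2+w\Psi}\mid h]$ is a constant depending on $h$ times

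$$D^{-3/2}\exp\left\{\frac{(1+s)[1+(h+w)^2]+(3+s)[4+(h-w)^2]+4wh}{2D}\right\}.$$

The terms of the numerator that are odd in $w$ sum to $2hw(1+s)-2hw(3+s)+4hw=0$. The transform is thus even in $w$, and

$$(\|f\|,\Psi(f))\overset d=(\|f\|,-\Psi(f)).\tag{A.5}$$

Let $p_0$ be the uniform density of $(\beta,v)$ on the product of the unit ball of $\mathbb R^7$ and $[1,2]$. Let $\psi$ be a smooth probability density, radial in $\beta$, with compact support in the interior of this set. For small $\epsilon>0$,

$$p_\pm=p_0\pm\epsilon\,\big[\Psi_3(\partial_\beta)-2\partial_v\Psi_1(\partial_\beta)\big]\psi$$

are probability densities. Draw $(\beta,v)\sim p_\pm$ and then $u\sim\mathcal N(0,v)$.

Integration by parts shows that the characteristic function of $\beta'f+u$ at $t$ is

$$\int e^{it\beta'f-t^2v/2}\,p_0\ \pm\ i\epsilon t^3\,\Psi(f)\int e^{it\beta'f-t^2v/2}\,\psi.$$

Both integrals depend on $f$ only through $\|f\|$. By (A.5), the two economies display identically distributed cross-sections.

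A last integration by parts gives $\mathbb E_\pm(\beta'\lambda)^3=\mp6\epsilon\,\Psi_3(\lambda)=\mp4\epsilon$. The third moments of the forecast errors therefore differ. ∎
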